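# The Exact Price of Hidden Changes in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm facing abrupt changes must keep testing arms that look bad, since one of them may have improved. This is known to force regret of order $\sqrt n$ over $n$ rounds. The known upper bounds are larger by logarithmic factors, and the leading constant has not been identified. We determine this constant for the regret that can be guaranteed with probability $1-\delta$, as $\delta\to0$, in Gaussian linear contextual bandits. It is the value of an allocation problem. For a fixed set of nonzero arms spanning $\mathbb R^d$, the optimal regret is asymptotically $\sqrt{2(d-1)n\log(1/\delta)}$, whatever the geometry, the gaps and the (fixed) number $L\ge2$ of changes. On any fixed finite set of parameters, our algorithm also has expected regret $O(\sqrt{Ln})$, with no logarithmic factor. When $L\log n\ll\log(1/\delta)\ll n$, we show that the same constant is exactly minimax for $K$-armed bandits and for linear bandits with an intercept, without any separation assumption.

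## 1 INTRODUCTION

In a piecewise-stationary bandit, the unknown parameter changes a few times, at unknown moments. For stationary bandits the cost of learning is known down to the leading constant (Lai and Robbins, 1985; Graves and Lai, 1997). In this paper we obtain such a constant for the piecewise-stationary problem.

Standard methods use weight sharing (Auer et al., 2002), forgetting (Garivier and Moulines, 2011), or forced exploration with a change detector (Liu et al., 2018; Cao et al., 2019; Besson et al., 2022). With $K$ arms and $L$ changes, the best of their bounds have order $\sqrt{KLn\log n}$. Other work removes the need to know $L$ or covers linear and contextual models, again up to logarithmic factors (Auer et al., 2019; Wei and Luo, 2021; Hong et al., 2023; Gerogiannis et al., 2026). To our knowledge, it was open whether the factor $\sqrt{\log n}$ is necessary, even when the parameters stay fixed as $n$ grows.

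We introduce a constant $\kappa(\theta)$, the least cost of an experiment that gathers information about every change as fast as that change causes regret. Write $u=\log(1/\delta)$. Our results are as follows.

- A policy with regret $B$ when the parameter stays at $\theta$ can be made to lose about $\kappa(\theta)nu/B$ with probability more than $\delta$. No policy can guarantee total regret below about $2\sqrt{\kappa(\theta)nu}$ against two changes (Theorem 1).
- Without contexts, $2\kappa(\theta)$ is the codimension of the span of the optimal arms (Theorem 2).
- On fixed parameters, an algorithm matches the lower bounds to within any factor $1+\varepsilon$ (Theorem 3). The factor $\sqrt{\log n}$ is thus necessary at $\delta=1/n$, and the same theorem removes it in expectation.
- For very small $\delta$, a second algorithm attains the constant uniformly over bounded parameters in the standard models (Theorem 4).

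The closest work is by Garivier and Moulines (2011). They showed, for $K$-armed bandits and up to a constant, that stationary expected regret $B$ implies expected regret of order $n/B$ under a temporary change. Our lower bound uses their device of planting a change in a poorly monitored interval. High-probability lower bounds for adversarial bandits, also up to constants, are due to Gerchinovitz and Lattimore (2016).

We use two techniques from stationary linear and contextual bandits (Lattimore and Szepesvári, 2017; Hao et al., 2020). The optimal arms of all contexts are treated as free measurements, and an allocation problem is solved at estimated gaps. Our constraint is different. It balances information against regret, as the decision-estimation coefficient does (Foster et al., 2021).

Logarithmic regret is possible when changes show up during exploitation (Mukherjee and Maillard, 2019; Madhusudanarao and Singh, 2026). Our subject is the changes that do not, which we call hidden. For a fixed action set their price is simpler than the stationary constant: it depends only on a dimension.

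Section 2 describes the model and Section 3 gives the lower bound. Section 4 presents the algorithm and outlines its analysis. Section 5 gives the minimax result, and Section 6 lists what remains open. Complete proofs are in the supplement.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_H^2=x^\top Hx$. The standard Gaussian distribution function is $\Phi$. Asymptotic notation refers to $n\to\infty$ with the action sets and context distribution fixed.

## 2 PROBLEM SETTING

Each context $m\in[M]$ has a finite action set $\mathcal A^m\subset\mathbb R^d$, and the union of these sets spans $\mathbb R^d$. Let $\mathcal I$ be the set of pairs $i=(m,x)$ with $x\in\mathcal A^m$, and write $x_i=x$. Contexts $c_1,c_2,\dots$ are drawn independently from a known distribution $p$ with $p_{\min}=\min_mp_m>0$.

An unknown sequence $\theta_1,\dots,\theta_n\in\mathbb R^d$ is fixed in advance. In round $t$ the learner sees $c_t$, chooses $X_t\in\mathcal A^{c_t}$ and observes
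$$Y_t=\langle X_t,\theta_t\rangle+\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. Put $i_t=(c_t,X_t)$. The gaps and the dynamic regret are
$$\Delta_{(m,x)}(\theta)=\max_{y\in\mathcal A^m}\langle y-x,\theta\rangle,\qquad R_n=\sum_{t=1}^n\Delta_{i_t}(\theta_t).$$
Note that $R_n$ is random. Optimal arms need not be unique.

Let $\mathcal E_n(\Theta,L)$ be the set of sequences with values in $\Theta$ that change at most $L$ times. Fix confidence levels $\delta=\delta_n$ and put $u=\log(1/\delta)$. A policy $\pi$ may randomise and may depend on $n$ and $\delta$. The regret it guarantees is
$$Q_n^\pi(\Theta,L)=\inf\{r:\ \mathbb P(R_n>r)\le\delta\text{ for every sequence in }\mathcal E_n(\Theta,L)\}.$$

In the *tabular* model each context has $K\geq2$ arms, and the $MK$ vectors $x_i$ form the standard basis. The $K$-armed bandit is the case $M=1$.

## 3 ASYMPTOTIC LOWER BOUND

We first define the constant. A *gap vector* is any $\Delta\in[0,\infty)^{\mathcal I}$ with at least one zero in each context.

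**Definition 1.** The *hidden subspace* of $\Delta$ is
$$\mathcal H=\{v:\langle x_i,v\rangle=0\text{ whenever }\Delta_i=0\}.$$
For $v\in\mathcal H$ let
$$g_m(v)=\max_{x\in\mathcal A^m}\big(\langle x,v\rangle-\Delta_{(m,x)}\big)\ge0,\qquad \ell(v)=\sum_mp_mg_m(v).$$
Then $\kappa(\Delta)$ is the value of
$$\min_{\alpha\ge0}\ \sum_i\alpha_i\Delta_i\quad\text{subject to}\quad\frac12\sum_i\alpha_i\langle x_i,v\rangle^2\ge\ell(v)\ \text{ for all }v\in\mathcal H,\tag{1}$$
where $\alpha$ is indexed by the pairs with $\Delta_i>0$. When $\Delta=\Delta(\theta)$ we write $\mathcal H(\theta)$ and $\kappa(\theta)$. Let $\kappa^*=\sup_\theta\kappa(\theta)$.

For $v\in\mathcal H(\theta)$ and $i=(m,x)$, the definitions give
$$\Delta_i(\theta+v)=\Delta_i(\theta)+g_m(v)-\langle x,v\rangle.\tag{2}$$
So a learner who keeps playing the old optimal arms after the change $\theta\to\theta+v$ sees nothing unusual, and loses $\ell(v)$ per round.

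The next lemma shows that a change can be concealed for a time inversely proportional to the stationary regret. Let $\mathbb P_\theta$ be the law of the interaction when the parameter is always $\theta$.

**Lemma 1.** *Let $\kappa(\theta)>0$ and $\varepsilon\in(0,1)$. There is a finite set $\mathcal V\subset\mathcal H(\theta)$ with the following property. Take any policy, and suppose $u\to\infty$, $u=o(B_n)$ and $B_n=o(n)$. Let $E_n$ be events with $\liminf\mathbb P_\theta(E_n)>0$ on which $\sum_t\Delta_{i_t}(\theta)\le B_n$.*

*Then for all large $n$ there are $v\in\mathcal V$ and an interval $S\subset[n]$ as follows. If the parameter is $\theta+v$ on $S$ and $\theta$ elsewhere, then with probability more than $\delta$ the event $E_n$ occurs and*
$$\sum_{t\in S}\big(\Delta_{i_t}(\theta+v)-\Delta_{i_t}(\theta)\big)\ge(1-\varepsilon)\frac{\kappa(\theta)\,nu}{B_n}.\tag{3}$$

**Theorem 1 (Asymptotic Lower Bound).** *Let $\kappa(\theta)>0$ and $\varepsilon\in(0,1)$. There is a finite set $\Theta\ni\theta$ such that the following hold for every policy and all large $n$, provided $u\to\infty$ and $u=o(n)$.*

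*(a) If $\mathbb P_\theta(R_n\le B_n)\ge1/2$, where $u=o(B_n)$ and $B_n=o(n)$, then*
$$Q_n^\pi(\Theta,1)\ge(1-\varepsilon)\kappa(\theta)nu/B_n.$$

*(b) In all cases, $Q_n^\pi(\Theta,2)\ge(2-\varepsilon)\sqrt{\kappa(\theta)nu}$.*

*For every $c>0$ we have $\kappa(c\theta)=\kappa(\theta)$, and both claims hold with $(c\theta,c\Theta)$ in place of $(\theta,\Theta)$.*

The proofs are in Appendices A.1 and A.2. The policy is allowed to know $\theta$ and $\Theta$.

### 3.1 The value of the constant

**Theorem 2.** *For any gap vector, the minimum in (1) is attained. Let $d_m$ be the dimension spanned by the orthogonal projection of $\mathcal A^m$ onto $\mathcal H$. Then*
$$\frac{p_{\min}}2\dim\mathcal H\le\kappa\le\frac12\sum_mp_md_m\le\frac12\dim\mathcal H.$$
*In particular, $\kappa=\frac12\dim\mathcal H$ when $M=1$. In the tabular model with unique optimal arms, $\kappa=(K-1)/2$.*

The proof is in Appendix A.3. It follows that $\kappa(\theta)=0$ exactly when the optimal arms span $\mathbb R^d$. It also follows that $\kappa^*=(d-1)/2$ for every single action set that excludes the origin.

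**Example 1.** In a $K$-armed bandit, (1) requires $\alpha_iv^2/2\ge v-\Delta_i$ for each suboptimal arm and all real $v$. The solution is $\alpha_i=1/(2\Delta_i)$, which is inverse-gap weighting (Abe and Long, 1999). The hardest change is $v=2\Delta_i$, which reflects the arm's mean about the best mean. Giving all suboptimal arms the same weight, as uniform forced exploration does, costs at least $\sum_i\Delta_i/(2\Delta_{\min})$, where $\Delta_{\min}$ is the least positive gap. This can exceed $\kappa$ by an arbitrarily large factor.

## 4 ESCALATING AUDITS

Confirming a change takes a number of samples that grows with $n$. Gathering them at the slow rate used for monitoring would cost a logarithmic factor. Our algorithm gathers only the first evidence slowly, and collects the rest at once when that evidence is suspicious. Sampling more when a change looks likely is a familiar idea in sequential detection (Banerjee and Veeravalli, 2012).

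### 4.1 Algorithm

The inputs are $n$, a scale $\gamma\geq1$ and an accuracy $\varepsilon\in(0,1/4]$. Set
$$J=\lceil\log n\rceil,\qquad z=1+\sqrt{|\mathcal I|/\varepsilon},\qquad h=5z/\varepsilon.$$
The algorithm keeps an *incumbent* arm for each context, initially arbitrary. To *collect* prescribed numbers of samples, it plays an outstanding pair whenever the current context has one. In other rounds it plays the incumbent and discards the reward.

**Calibration.** Collect $J$ successive batches, each with $J^8$ samples of every pair. Compute the least-squares estimate from each batch. If two of these estimates are more than $2J^{-2}$ apart, start a new attempt.

Otherwise let $\hat\theta$ be the last estimate, and take its greedy arms as incumbents. Put $\hat\Delta_i=\Delta_i(\hat\theta)$ if this exceeds $1/J$, and $\hat\Delta_i=0$ if not. Let $\hat\alpha$ be the least-norm solution of (1) for $\hat\Delta$, and set
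$$b=\frac1\varepsilon\Big(1+\sum_{i:\hat\Delta_i>0}\Big(\hat\Delta_i+\frac{h^2}{\hat\Delta_i}\Big)\Big),\qquad N_i=\begin{cases}\lceil b\hat\alpha_i+h^2/\hat\Delta_i^2\rceil&\text{if }\hat\Delta_i>0,\\ J&\text{if }\hat\Delta_i=0.\end{cases}\tag{4}$$

**Main phase.** After one calibration, repeat the following *cycle*.

> **Algorithm 1 (one cycle)**
>
> 1. Play the incumbents for $\lceil b\gamma\rceil$ rounds.
> 2. For $j=1,\dots,J$, run *audit* $j$. Collect $jN_i$ fresh samples of each pair $i$, with mean $\bar Y_i$. If $\sum_ijN_i(\bar Y_i-\langle x_i,\hat\theta\rangle)^2\le z^2$, the audit passes and the cycle ends.
> 3. If all $J$ audits fail, raise an *alarm* and calibrate again.

### 4.2 Asymptotic Upper Bound

The algorithm does not know the set $\Theta$ or the number $L$ in the next theorem.

**Theorem 3.** *Fix $\varepsilon\in(0,1/4]$ and a finite set $\Theta\subset\mathbb R^d$. There is a constant $C$, depending only on $\varepsilon$, $\Theta$, $p$ and the action sets, such that the following holds for every $L\ge0$, every $\omega\in(0,1/2]$ and all large $n$.*

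*For all $\gamma\in[n^\omega,n^{1-\omega}]$, all $\delta\in[e^{-\log^2n},1)$ and all sequences in $\mathcal E_n(\Theta,L)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R_n\le\frac1{(1-\varepsilon)^2\gamma}\sum_{t=1}^n\big(\kappa(\theta_t)+2\varepsilon\big)+\frac{\gamma\log(1/\delta)}{1-\varepsilon}+CL\gamma.\tag{5}$$
*When $L=0$, the first term alone suffices.*

**Remark 1.** Suppose $\gamma\ge\sqrt n$ and $u\to\infty$, within the stated ranges. For small $\varepsilon$, the stationary regret is at most about $\kappa(\theta)n/\gamma$, and the regret under changes is at most about $\gamma u$. So the same algorithm meets the trade-off of Theorem 1(a) at every $\theta$ with $\kappa(\theta)>0$.

**Corollary 1 (Exact constant).** *Suppose $\kappa^*>0$, $u\to\infty$ and $u\le\log^2n$. For every $L\ge2$,*
$$\inf_\pi\ \sup_{\Theta\text{ finite}}\ \limsup_{n\to\infty}\frac{Q_n^\pi(\Theta,L)}{\sqrt{n\log(1/\delta)}}=2\sqrt{\kappa^*}.$$
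*For a single action set that excludes the origin, this equals $\sqrt{2(d-1)}$.*

**Corollary 2 (Expected regret).** *Fix $L\ge1$ and run Algorithm 1 with $\varepsilon=1/4$ and $\gamma=\sqrt{n/L}$. For every finite $\Theta$ there is a constant $C'$, independent of $L$, such that $\mathbb ER_n\le C'\sqrt{Ln}$ on $\mathcal E_n(\Theta,L)$ for all large $n$. For the set $\Theta$ of Theorem 1, every policy has worst-case expected regret $\Omega(\sqrt n)$ on $\mathcal E_n(\Theta,2)$.*

### 4.3 Proof Sketch

The full argument is in Appendix A.4. Audits and calibrations last polylogarithmically many rounds, so almost all of a cycle is spent in Step 1.

**Regret while the estimate is correct.** The incumbents are optimal. The first audit costs about $b\kappa(\theta)$, and later audits are rarely reached. Cycles last about $b\gamma$ rounds, so the regret per round is about $\kappa(\theta)/\gamma$.

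**Regret while the estimate is out of date.** After a hidden change $v$, a cycle costs about $\gamma b\ell(v)$. By the constraint in (1), it misses the change with probability at most about $e^{-b\ell(v)}$. The accumulated loss therefore has an exponential tail of scale $\gamma$, whatever $v$ is. One supermartingale covers all changes together, which is why $L$ and $\log(1/\delta)$ enter (5) additively.

## 5 MINIMAX UPPER BOUND

We now let gaps and changes depend on $n$ in any way. Let $\mathcal B=\{\theta:\max_i|\langle x_i,\theta\rangle|\le1\}$, and let $k$ be the largest affine dimension of an action set.

The policy is a form of Feel-Good Thompson sampling (Zhang, 2022) with a small learning rate $\eta$. Take a $1/n$-net of $\mathcal B$, of size at most $(3n)^d$, in the norm $\max_i|\langle x_i,\cdot\rangle|$. Let $\mathcal F$ be the set of sequences in this net with at most $L$ changes. In round $t$, give $f\in\mathcal F$ the probability
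$$q_t(f)\propto\exp\Big(\eta\sum_{s<t}\Big[\frac{\Delta_{i_s}(f_s)}\gamma-\frac{(Y_s-\langle X_s,f_s\rangle)^2}2\Big]\Big).$$
If some $x\in\mathcal A^{c_t}$ has $\operatorname{Var}_{f\sim q_t}\langle x,f_t\rangle\ge\varepsilon$, play it. Otherwise draw $f\sim q_t$ and play an optimal arm for $f_t$.

**Theorem 4.** *There are universal constants $c_1,C_1>0$ such that the following holds. Let $\varepsilon\in(0,1/4]$, $\eta=c_1\varepsilon$, $\gamma\ge16/\varepsilon$ and $\delta\in[2e^{-n/8},1)$. For every sequence in $\mathcal E_n(\mathcal B,L)$, with probability at least $1-\delta$,*
$$R_n\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac{kn}{2\gamma}+\gamma\log(1/\delta)+\frac{C_1\gamma}\varepsilon(L+1)d\log(3n).$$

**Corollary 3 (Exact minimax constant).** *Suppose that the model is tabular, so $k=K-1$, or that $M=1$, $d\ge2$ and the arms lie in an affine hyperplane, so $k=d-1$. If $L=L_n\ge2$, $L\log n=o(u)$ and $u=o(n)$, then*
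$$\inf_\pi Q_n^\pi(\mathcal B,L)=(1+o(1))\sqrt{2kn\log(1/\delta)}.$$

The proofs are in Appendices A.5 and A.6.

## 6 DISCUSSION

We have found the leading constant of high-probability dynamic regret, and shown that expected regret on fixed parameters needs no logarithmic factor.

Three questions remain. First, we determine the order of the expected regret but not its constant. Second, the constant $C$ in Theorem 3 depends on $\Theta$, so we have not shown that Corollary 3 extends to $\delta=1/n$. Third, neither algorithm is tuned for short horizons, and a direct implementation of the second enumerates $\mathcal F$. A practical algorithm with both guarantees would be valuable.

---

# Supplement

Appendix A proves the results of the main text. Appendix B states and proves the four auxiliary lemmas that it uses.

## A Proofs of the Lower and Upper Bounds

### A.1 Proof of Lemma 1

Write $\kappa=\kappa(\theta)$, $B=B_n$ and $E=E_n$. Put $\zeta=\varepsilon/4$ and $\kappa'=(1-\zeta)\kappa$.

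**Step One: choosing the change.** The set $\{\alpha\ge0:\sum_i\alpha_i\Delta_i(\theta)\le\kappa'\}$ is compact. Each of its points violates the constraint in (1) for some $v$, and violation is an open condition. Hence there is a finite $\mathcal V\subset\mathcal H(\theta)$, with $\ell>0$ on $\mathcal V$, such that each point violates the constraint for some $v\in\mathcal V$.

Let $T_i$ be the number of plays of pair $i$. The allocation $\alpha_i=\kappa'\mathbb E_\theta[T_i\mid E]/B$ lies in the compact set. Choose $v\in\mathcal V$ whose constraint it violates, and define
$$G(S)=\frac12\sum_{t\in S}\langle X_t,v\rangle^2.$$
Optimal pairs contribute nothing to $G$, so $\mathbb E_\theta[G([n])\mid E]<B\ell(v)/\kappa'$.

**Step Two: choosing the interval.** Let
$$s=\Big\lceil\frac{(1-2\zeta)\kappa'nu}{B\ell(v)}\Big\rceil.$$
Then $u=o(s)$ and $s=o(n)$. Among $\lfloor n/s\rfloor$ disjoint intervals of length $s$, some interval $S$ has
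$$\mathbb E_\theta[G(S)\mid E]\le(1-2\zeta+o(1))u.$$
By Markov's inequality, $\mathbb P_\theta(G(S)\le(1-\zeta)u\mid E)\ge\zeta$ for large $n$.

**Step Three: changing the measure.** We follow the argument of Lai and Robbins (1985). Put $W=\sum_{t\in S}\langle X_t,v\rangle(Y_t-\langle X_t,\theta\rangle)$. The law $\mathbb P'$ of the changed environment satisfies
$$\frac{d\mathbb P'}{d\mathbb P_\theta}=e^{W-G(S)}.$$
We have $\mathbb E_\theta e^{-\lambda W-\lambda^2G(S)}=1$ for every $\lambda$. Taking $\lambda=\zeta/4$ gives
$$\mathbb P_\theta\big(W<-\zeta u/2,\ G(S)\le u\big)\le e^{-\zeta^2u/16}\to0.$$
Let $E'$ be the part of $E$ on which
$$G(S)\le(1-\zeta)u,\qquad W\ge-\zeta u/2,\qquad\sum_{t\in S}g_{c_t}(v)\ge(1-\zeta/2)s\ell(v).$$
The last condition holds with probability tending to one, by the law of large numbers. Thus $\liminf\mathbb P_\theta(E')>0$, and for large $n$,
$$\mathbb P'(E')\ge e^{-(1-\zeta/2)u}\,\mathbb P_\theta(E')>e^{-u}.$$

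The numbers $\langle x_i,v\rangle$ take finitely many values. So on $E'$ we have $\sum_{t\in S}|\langle X_t,v\rangle|=O(G(S))=o(s)$. By (2), the left side of (3) is then at least
$$(1-\zeta)s\ell(v)\ge(1-4\zeta)\kappa nu/B.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Apply Lemma 1 with $\varepsilon/4$, and let $\Theta=\{\theta\}\cup(\theta+\mathcal V)$.

(a) Take $E_n=\{\sum_t\Delta_{i_t}(\theta)\le B_n\}$. Event (3) is determined by the end of $S$. Its probability is therefore the same if the parameter remains $\theta+v$ afterwards. That sequence has at most one change, and its regret is at least the left side of (3).

(b) If $\mathbb P_\theta(R_n>2\sqrt{\kappa nu})>\delta$, we are done. For the remaining $n$, put $w=(\varepsilon/2)\sqrt{\kappa nu}$. For some $1\le j\le\lceil4/\varepsilon\rceil$, the event
$$E_n=\Big\{(j-1)w\le\sum_t\Delta_{i_t}(\theta)\le jw\Big\}$$
has $\mathbb P_\theta$-probability at least $(1-\delta)/\lceil4/\varepsilon\rceil$. Apply Lemma 1 along these $n$ with $B_n=jw$. It gives a sequence with at most two changes under which, with probability more than $\delta$,
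$$R_n\ge B_n-w+(1-\varepsilon/4)\frac{\kappa nu}{B_n}\ge(2-\varepsilon)\sqrt{\kappa nu}.$$

Finally, the substitution $(\theta,v,\alpha)\mapsto(c\theta,cv,\alpha/c)$ preserves the objective of (1) and multiplies both sides of each constraint by $c$. So $\kappa(c\theta)=\kappa(\theta)$, and $c\mathcal V$ serves for $c\theta$ in Step One above. $\blacksquare$

### A.3 Proof of Theorem 2

Write $\bar x$ for the projection of $x$ onto $\mathcal H$. Arms with zero gap have $\bar x=0$.

**Upper bound.** We use a log-determinant design (Kiefer and Wolfowitz, 1960; Foster et al., 2020). Fix $m$. If $d_m=0$, put $\alpha^m=0$. Otherwise let $\alpha^m\ge0$, indexed by the suboptimal arms of context $m$, minimise
$$\sum_x\alpha_x\Delta_{(m,x)}-\tfrac12\log\det H_m,\qquad H_m=\sum_x\alpha_x\bar x\bar x^\top.$$
Here $H_m$ acts on the $d_m$-dimensional span of these $\bar x$. A minimiser exists because the gaps are positive.

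The first-order conditions are $\frac12\|\bar x\|_{H_m^{-1}}^2\le\Delta_{(m,x)}$, with equality when $\alpha_x^m>0$. Hence
$$\sum_x\alpha_x^m\Delta_{(m,x)}=\tfrac12\operatorname{tr}(H_m^{-1}H_m)=d_m/2.$$
For $v\in\mathcal H$,
$$\langle x,v\rangle\le\tfrac12\|\bar x\|_{H_m^{-1}}^2+\tfrac12\|v\|_{H_m}^2\le\Delta_{(m,x)}+\tfrac12\|v\|_{H_m}^2.$$
So $g_m(v)\le\frac12\|v\|_{H_m}^2$, and the allocation $(p_m\alpha^m)_m$ is feasible with cost $\frac12\sum_mp_md_m$. The feasible set is closed and the objective has compact sublevel sets, so the minimum is attained.

**Lower bound.** Let $\alpha$ be feasible and let $H=\sum_i\alpha_i\bar x_i\bar x_i^\top$ act on $\mathcal H$. Since the arms span $\mathbb R^d$, every nonzero $v\in\mathcal H$ has a multiple with $\ell>0$. Hence $H$ is positive definite.

For $i=(m,x)$, apply the constraint to $v=p_mH^{-1}\bar x$ and use $\ell(v)\ge p_m(\langle x,v\rangle-\Delta_i)$. This gives $\Delta_i\ge\frac{p_m}2\|\bar x\|_{H^{-1}}^2$. Therefore
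$$\sum_i\alpha_i\Delta_i\ge\frac12\sum_{i=(m,x)}p_m\alpha_i\|\bar x\|_{H^{-1}}^2\ge\frac{p_{\min}}2\dim\mathcal H.$$
In the tabular model $H$ is diagonal, so $\alpha_i\|\bar x_i\|_{H^{-1}}^2=1$ for every suboptimal pair. With unique optimal arms the middle expression is $(K-1)/2$, which matches the upper bound. $\blacksquare$

### A.4 Proof of Theorem 3

Let $\bar\Delta$ be the largest gap over $\Theta$. Constants depend only on $\varepsilon$, $\Theta$, $p$ and the action sets. All $o(1)$ terms are uniform over $\gamma$ and the parameter sequence. We take $n$ large, and in particular $J>L$.

Continue the run past round $n$ with $\theta_t=\theta_n$. Attach an independent noise variable in advance to each possible sample of each batch and audit. This does not alter the law of the run.

**Step One: calibrations are accurate and short.** Let $\Omega_0$ be the event on which both of the following hold.

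1. In every subinterval of $[2n]$ of length at least $J^5$, the frequency of each context $m$ is within $J^{-1/2}$ of $p_m$.
2. In each of the first $2n$ calibration batches, the noise term of the least-squares estimate has norm at most $J^{-2}$.

That noise term is centred Gaussian with covariance $J^{-8}(\sum_ix_ix_i^\top)^{-1}$. Hoeffding's inequality, the Gaussian tail bound and a union bound give $\mathbb P(\Omega_0^c)\le e^{-J^3}$. On $\Omega_0$, every context appears in any $J^5$ consecutive rounds of $[2n]$.

Call $\hat\theta$ *accurate for* $\phi\in\Theta$ if $\|\hat\theta-\phi\|\le3J^{-2}$. There is at most one such $\phi$. In that case $\hat\Delta$ and $\Delta(\phi)$ have the same zeros, and the incumbents are optimal for $\phi$. The nonzero gaps agree up to a factor $\rho=1+o(1)$.

By Lemma 2 and (4), $\rho\hat\alpha$ is then feasible for $\Delta(\phi)$, and
$$\sum_iN_i\Delta_i(\phi)\le\rho b\big(\kappa(\hat\Delta)+\varepsilon\big)\le\rho^3b\big(\kappa(\phi)+\varepsilon\big).\tag{6}$$
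Also $1\le b=O(1)$, and $N_i=O(1)$ for suboptimal pairs. With $\|v\|_N^2=\sum_iN_i\langle x_i,v\rangle^2$, it follows that
$$\sqrt J\,\|\hat\theta-\phi\|_N=o(1).\tag{7}$$

On $\Omega_0$, a calibration attempt that contains no change is accepted. So a calibration needs at most $L+1\le J$ attempts. An accepted attempt has a batch with no change, and its output is accurate for the parameter of that batch.

Counting samples, a calibration lasts at most $|\mathcal I|J^{15}$ rounds, and the audits of a cycle last at most $|\mathcal I|J^8$ rounds. Their sum is at most $D=J^{16}$. By induction, on $\Omega_0$ every cycle that starts by round $n$ has an accurate estimate and ends before round $2n$. The initial calibration costs at most $\bar\Delta D=o(n/\gamma)$.

**Step Two: types of cycle.** Consider a cycle starting at $s\le n$ with an estimate accurate for $\phi$. Call it *broken* if the parameter is not constant on the window $[s,s+\lceil b\gamma\rceil+D]$. Otherwise let $\theta$ be the parameter on that window. Call the cycle *quiet* if $\theta=\phi$, and *stale* if not. The type is determined when the cycle starts.

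Since $\gamma>D$, the windows of cycles two or more apart are disjoint. So at most $2L$ cycles are broken, and on $\Omega_0$ they cost $O(L\gamma)$ in total.

For a quiet or stale cycle, define the audit outcomes as if the parameter stayed at $\theta$ throughout. On $\Omega_0$ these are the actual outcomes. Conditionally on the past, the vectors
$$Z_j=\big(\sqrt{jN_i}\,(\bar Y_i-\langle x_i,\hat\theta\rangle)\big)_i$$
are independent with laws $\mathcal N(\sqrt j\mu,I)$, where $\|\mu\|=\|\theta-\hat\theta\|_N$. Audit $j$ passes when $\|Z_j\|\le z$.

**Step Three: quiet cycles.** On $\Omega_0$, the regret of a quiet cycle is at most
$$A=\sum_{j\text{ reached}}j\sum_iN_i\Delta_i(\theta)+\bar\Delta D\,\mathbf 1\{\text{alarm}\}\le J^{17}.$$
By (7) and Lemma 3(a), audit $j$ is reached with conditional probability at most $\varepsilon^{j-1}$. An alarm has conditional probability at most $\varepsilon^J\le1/n$. By (6),
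$$\mathbb E[A\mid\text{past}]\le\frac{\rho^3b(\kappa(\theta)+\varepsilon)}{(1-\varepsilon)^2}+o(1).$$

Each quiet cycle contains at least $b\gamma$ rounds with parameter $\theta$. At most $n/\gamma+1$ cycles start by round $n$, and only the last can extend beyond it. So the conditional means sum to at most
$$\frac1{(1-\varepsilon)^2\gamma}\sum_{t=1}^n(\kappa(\theta_t)+\varepsilon)+o(n/\gamma).$$
By the Azuma–Hoeffding inequality, with probability at least $1-e^{-J^3}$ the variables $A$ sum to at most this amount plus $J^{19}\sqrt{n/\gamma+1}=o(n/\gamma)$. The first term of (5) therefore covers the quiet cycles and the initial calibration.

When $L=0$, all cycles are quiet on $\Omega_0$ and the proof is complete. From now on let $L\ge1$.

**Step Four: the chance of missing a change.** For a stale cycle put $v=\theta-\phi$. Let $\lambda=\sum_mp_m\Delta_{(m,y_m)}(\theta)$, where the $y_m$ are the incumbents. We claim that, for a constant $c>0$,
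$$\mathbb P(\text{no alarm}\mid\text{past})\le\exp\big(-(1-\varepsilon)b\lambda-2c\big).\tag{8}$$
By (7), $\|\mu\|\ge\|v\|_N-o(1)$. Also, $v$ ranges over a finite set and $b\lambda=O(1)$. We apply Lemma 3(b) in three cases.

- *$v\notin\mathcal H(\phi)$.* Some pair with $N_i=J$ has $\langle x_i,v\rangle\ne0$. So $\|\mu\|\to\infty$, and the probability tends to zero.
- *$v\in\mathcal H(\phi)$ and $\lambda=0$.* All $N_i\ge1$ and the arms span $\mathbb R^d$, so $\|\mu\|$ is bounded away from zero. The probability is then bounded away from one.
- *$v\in\mathcal H(\phi)$ and $\lambda>0$.* By (2), $\lambda=\ell(v)$, computed at $\phi$. Some suboptimal pair has $\langle x_i,v\rangle>\Delta_i(\phi)$, so $\|v\|_N\ge h/\rho$ and $\|\mu\|\ge4z/\varepsilon$. Feasibility of $\rho\hat\alpha$ gives $\frac12\|v\|_N^2\ge b\lambda/\rho$, and hence $\frac12\|\mu\|^2\ge b\lambda-o(1)$. The probability is at most $\exp(-(1-\varepsilon)b\lambda-3)$.

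This proves (8).

**Step Five: summing over stale cycles.** Give a stale cycle the weight $w=(1-\varepsilon)b\lambda+c$. On $\Omega_0$ its regret is at most
$$\lceil b\gamma\rceil(\lambda+M\bar\Delta J^{-1/2})+\bar\Delta D=\gamma(b\lambda+o(1))\le\frac{\gamma w}{1-\varepsilon}.$$

Assign a stale cycle the factor $1-e^{-c}$ if it raises an alarm, and $e^w$ if it does not. Assign all other cycles the factor $1$. By (8), each factor has conditional mean at most one. By Markov's inequality, the product of the factors is at most $2/\delta$ with probability at least $1-\delta/2$.

On $\Omega_0$, at most $L$ stale cycles raise an alarm. Indeed, a change must have occurred between the start of the preceding calibration and the start of such a cycle, and these intervals are disjoint. These cycles cost $O(L\gamma)$. The weights of the other stale cycles sum to at most
$$\log\frac2\delta+L\log\frac1{1-e^{-c}}.$$
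Adding the contributions of all three types gives (5). The failure probability is at most $\delta/2+2e^{-J^3}\le\delta$. $\blacksquare$

### A.5 Proof of Theorem 4

Take $c_1$ from Lemma 4, and put $\mu_t=\mathbb E_{f\sim q_t}f_t$. Let $\mathbb Q$ be the law of the run in which $Y_t$ is drawn from $\mathcal N(\langle X_t,\mu_t\rangle,1)$. For $f\in\mathcal F$ define
$$r_t(f)=\langle X_t,f_t-\mu_t\rangle,\qquad U_t(f)=\frac{\Delta_{i_t}(f_t)}\gamma+r_t(f)\big(Y_t-\langle X_t,\mu_t\rangle\big)-\frac{r_t(f)^2}2,$$
and $\Lambda_t(f)=\exp\sum_{s\le t}U_s(f)$. Let $\mathbb P_f$ and $R_n(f)$ be the law and the regret under the sequence $f$. Then
$$q_t(f)\propto\Lambda_{t-1}(f)^\eta,\qquad\Lambda_n(f)=e^{R_n(f)/\gamma}\,\frac{d\mathbb P_f}{d\mathbb Q}.$$

We use a power mean as the potential, in the manner of Gallager (1965):
$$\Psi_t=\Big(\frac1{|\mathcal F|}\sum_f\Lambda_t(f)^\eta\Big)^{1/\eta},\qquad\frac{\Psi_t}{\Psi_{t-1}}=\big(\mathbb E_{f\sim q_t}e^{\eta U_t(f)}\big)^{1/\eta}.$$

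**Step One: one round.** Condition on the past and on $c_t$. For $x\in\mathcal A^{c_t}$ put
$$a_x=\mathbb E_{q_t}\Delta_{(c_t,x)}(f_t)/\gamma,\qquad V_x=\operatorname{Var}_{q_t}\langle x,f_t\rangle\le1.$$
Gaps are at most $2$ and $\gamma\ge16/\varepsilon$, so Lemma 4 applies. Given $X_t=x$, the $\mathbb Q$-mean of $\Psi_t/\Psi_{t-1}$ is at most
$$1+(1+\varepsilon)a_x-\frac{V_x}2\Big(1-\frac{V_x+\varepsilon}2\Big).$$
If the policy plays an arm with $V_x\ge\varepsilon$, this is at most $1+5\varepsilon/32-3\varepsilon/16\le1$.

Otherwise all $V_x<\varepsilon$ and the policy uses Thompson sampling. Let $\bar V$ be the mean of $V_{X_t}$. By Lemma 5, the mean of the ratio is at most
$$1+(1+\varepsilon)\frac{\sqrt{k\bar V}}\gamma-(1-\varepsilon)\frac{\bar V}2\le1+\chi,\qquad\chi=\frac{(1+\varepsilon)^2k}{2(1-\varepsilon)\gamma^2}.$$

**Step Two: sequences in the net.** Step One gives $\mathbb E_{\mathbb Q}\Psi_n\le e^{n\chi}$. Since $\Lambda_n(f)\le|\mathcal F|^{1/\eta}\Psi_n$,
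$$\mathbb E_fe^{R_n(f)/\gamma}=\mathbb E_{\mathbb Q}\Lambda_n(f)\le|\mathcal F|^{1/\eta}e^{n\chi}.$$
So the event
$$F=\Big\{R_n(f)>\gamma n\chi+\gamma\log\frac{2e}\delta+\frac\gamma\eta\log|\mathcal F|\Big\}$$
has $\mathbb P_f(F)\le\delta/(2e)$.

**Step Three: all sequences.** Round the true sequence to some $f\in\mathcal F$. This moves every mean by at most $1/n$, so $|R_n-R_n(f)|\le2$.

Under the true law $\mathbb P$, the variable $\log(d\mathbb P/d\mathbb P_f)$ is at most $1/(2n)$ plus a sub-Gaussian martingale with variance proxy $1/n$. It exceeds $1$ with probability at most $e^{-n/8}$. Hence
$$\mathbb P(F)\le e\,\mathbb P_f(F)+e^{-n/8}\le\delta.$$
The theorem follows from $|\mathcal F|\le n^L(3n)^{d(L+1)}$. $\blacksquare$

### A.6 Proofs of the corollaries

**Corollary 1.** The lower bound is Theorem 1(b). For the upper bound, use Theorem 3 with $\gamma=\sqrt{\kappa^*n/u}$. Since $CL\gamma=o(\sqrt{nu})$, the limit superior is at most
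$$\frac{\kappa^*+2\varepsilon}{(1-\varepsilon)^2\sqrt{\kappa^*}}+\frac{\sqrt{\kappa^*}}{1-\varepsilon}$$
for every finite $\Theta$. Let $\varepsilon\to0$. The value for a single action set comes from Theorem 2.

**Corollary 2.** Integrate the tail bound (5) over $\log(1/\delta)\in(0,\log^2n]$, and use $R_n\le\bar\Delta n$ on the remaining event. This gives $\mathbb ER_n=O(n/\gamma+L\gamma)$.

For the converse, suppose the worst-case expected regret is $e_n\sqrt n$, with $e_n\to0$ along a subsequence. Along it, take $\delta_n=\max(e_n,1/n)$. Markov's inequality gives $Q_n^\pi(\Theta,2)\le\sqrt n$, which contradicts Theorem 1(b).

**Corollary 3.** For the upper bound, use Theorem 4 with $\gamma=\sqrt{kn/(2u)}\to\infty$, and then let $\varepsilon\to0$. For the lower bound, choose $\theta$ with unique optimal arms. Theorem 2 gives $\kappa(\theta)=k/2$. (In the hyperplane case no arm is zero, because the arms span $\mathbb R^d$.) Apply Theorem 1(b), scaled so that $c\Theta\subset\mathcal B$. $\blacksquare$

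## B Supporting Lemmas

**Lemma 2 (Perturbing the gaps).** *Suppose two gap vectors satisfy $\Delta/\rho\le\Delta'\le\rho\Delta$. If $\alpha'$ is feasible in (1) for $\Delta'$, then $\rho\alpha'$ is feasible for $\Delta$. Moreover, $\kappa(\Delta')\le\rho^2\kappa(\Delta)$.*

*Proof.* The hidden subspaces coincide. Let $\ell'$ be the function $\ell$ for $\Delta'$. For $v\in\mathcal H$,
$$\frac{\rho^2}2\sum_i\alpha_i'\langle x_i,v\rangle^2\ge\ell'(\rho v)\ge\rho\,\ell(v),$$
which is the first claim. By symmetry, if $\alpha$ is optimal for $\Delta$, then $\rho\alpha$ is feasible for $\Delta'$. Its cost there is at most $\rho^2\kappa(\Delta)$. $\blacksquare$

**Lemma 3 (Audits).** *Let $Z_j\sim\mathcal N(\sqrt j\mu,I)$, $j\in[J]$, be independent in $\mathbb R^{\mathcal I}$.*

*(a) If $\sqrt J\|\mu\|\le1$, then $\mathbb P(\|Z_j\|>z)\le\varepsilon$ for each $j$.*

*(b) There is a non-increasing function $\beta:(0,\infty)\to[0,1)$, independent of $J$, such that $\mathbb P(\min_j\|Z_j\|\le z)\le\beta(\|\mu\|)$ for $\mu\neq0$. For $s\ge4z/\varepsilon$,*
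$$\beta(s)\le\exp\big(-(1-\varepsilon)s^2/2-4\big).$$

*Proof.* (a) The event implies $\|Z_j-\sqrt j\mu\|^2>|\mathcal I|/\varepsilon$. Apply Markov's inequality.

(b) Projecting onto $\mu$ gives $\mathbb P(\|Z_j\|\le z)\le\Phi(z-\sqrt j\|\mu\|)$. Take
$$\beta(s)=1-\prod_{j\ge1}\big(1-\Phi(z-\sqrt js)\big).$$
The product is positive because $\sum_j\Phi(z-\sqrt js)<\infty$.

For $s\ge4z/\varepsilon$ we have $\sqrt js-z\ge(1-\varepsilon/4)\sqrt js$. Put $\varrho=e^{-(1-\varepsilon/2)s^2/2}\le1/2$. Then $\beta(s)\le\frac12\sum_{j\ge1}\varrho^j\le\varrho$. The claim follows from $\varepsilon s^2/4\ge4$. $\blacksquare$

**Lemma 4 (Power means).** *There is a universal $c_1\in(0,1)$ with the following property. Let $\varepsilon\in(0,1/4]$ and $\eta=c_1\varepsilon$. Let $(a,r)$ have law $q$, with $0\le a\le\varepsilon/8$, $|r|\le2$ and $\mathbb E_qr=0$. Put $\bar a=\mathbb E_qa$ and $V=\mathbb E_qr^2$. For an independent standard Gaussian $\xi$,*
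$$\mathbb E_\xi\Big[\big(\mathbb E_qe^{\eta(a+r\xi-r^2/2)}\big)^{1/\eta}\Big]\le1+(1+\varepsilon)\bar a-\frac V2\Big(1-\frac{V+\varepsilon}2\Big).$$

*Proof.* Fix $\xi$ and let $U=a+r\xi-r^2/2$. Then
$$U\le1+2|\xi|,\qquad U^2\le2(a+r^2)(1+|\xi|)^2.$$
Put $\psi=\eta^{-1}\log\mathbb E_qe^{\eta U}$ and $\psi_0=\mathbb E_qU=\bar a-V/2$. We have $\psi_0\le\psi\le1+2|\xi|$. The inequalities $e^y\le1+y+\frac{y^2}2e^{\max(y,0)}$ and $\log y\le y-1$ give
$$\psi-\psi_0\le\eta(\bar a+V)(1+|\xi|)^2e^{1+2|\xi|}.$$

Let $C_0=\mathbb E[(1+|\xi|)^2e^{2+4|\xi|}]$ and $c_1=1/(4C_0)$. Since $e^\psi\le e^{\psi_0}+(\psi-\psi_0)e^\psi$,
$$\mathbb E_\xi e^\psi\le e^{\psi_0}+\frac\varepsilon4(\bar a+V).$$
Finally, $e^{\psi_0}\le1+\psi_0+\psi_0^2$ and $\psi_0^2\le\bar a^2+V^2/4\le\varepsilon\bar a/8+V^2/4$. $\blacksquare$

The last lemma is the linear information-ratio bound of Russo and Van Roy (2016), written with the affine dimension.

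**Lemma 5.** *Let $\mathcal A$ have affine dimension at most $k$. Let $\vartheta$ be a finitely supported random vector with mean $\mu$, and let $x^*$ maximise $\langle x,\vartheta\rangle$ over $\mathcal A$. If $X$ has the law of $x^*$ and is independent of $\vartheta$, then*
$$\mathbb E\langle x^*-X,\vartheta\rangle\le\sqrt{k\,\mathbb E\langle X,\vartheta-\mu\rangle^2}.$$

*Proof.* The left side equals $\mathbb E\langle x^*-\mathbb Ex^*,\vartheta-\mu\rangle$. The covariance $\Sigma$ of $x^*$ has rank at most $k$, and $x^*-\mathbb Ex^*$ lies in its range. By Cauchy–Schwarz, with $\Sigma^+$ the pseudo-inverse, the expectation is at most
$$\sqrt{\mathbb E\|x^*-\mathbb Ex^*\|_{\Sigma^+}^2\ \mathbb E\|\vartheta-\mu\|_\Sigma^2}.$$
The first factor under the root is $\operatorname{rank}\Sigma\le k$. The second is at most $\mathbb E\langle X,\vartheta-\mu\rangle^2$, because $\Sigma\preceq\mathbb EXX^\top$. $\blacksquare$
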